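# Exact Safe Search on Random Lines Jams Beyond √d Gaussian Process Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

SafeLineBO reduces safe optimization in $d$ dimensions to a sequence of safe problems on lines. We determine how much it gains when the lines are random and each is solved exactly. The objective and $m=\lceil d^a\rceil$ constraints are independent Gaussian processes on the unit ball, with squared exponential or linear kernel, conditioned on a safe starting point. The reachable safe set offers an improvement of $\sqrt d\,\min\{1,d/m\}$, up to logarithms. With its best step limit, SafeLineBO obtains $\sqrt d\,\min\{1,\sqrt d/m\}$, up to arbitrarily small powers of $d$. For $a>1/2$ it therefore collects a vanishing fraction of the available improvement. This persists for $\exp(d^c)$ lines, under any step limits and any fixed damping. Changing the criterion on each line to a barrier recovers the reachable improvement up to logarithmic factors, with $d$ lines and polynomially many noisy, safe evaluations.

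## 1 Introduction

Tuning an accelerator means improving one signal while many others stay below their alarm levels. The constraints can be numerous: Kirschner et al. (2022) report runs with 224 of them. SafeLineBO (Kirschner et al., 2019) was designed for such tasks. It draws a line through the current setting, safely finds the best reachable point on it, and repeats.

Its safety follows from that of the line solver. Its authors left open how well the lines explore the safe set. They pointed to U-shaped safe sets as an obstacle and to convex ones as the favorable case.

We identify a different obstacle, which is also present in convex problems. A greedy step can push the iterate away from only a few constraints, while the objective presses it slightly toward many. Once about $\sqrt d$ constraints are nearby, the second effect wins and the steps collapse. The method then stops far from the reachable optimum.

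### 1.1 Contributions

All results concern the Gaussian process model of Section 2 and uniformly random directions.

- We prove that SafeLineBO with an exact line solver jams when $m=d^a$ and $a>1/2$. The bound holds for $\exp(d^c)$ lines and covers random linear objectives and constraints.
- We show that the exponent in this bound is attained for every $a$, with a suitable step limit. The threshold $\sqrt d$ is thus sharp in the exponent.
- We determine the best reachable improvement up to logarithms, and attain it up to logarithms by a barrier rule on the same random lines. This rule also works with noisy evaluations.

### 1.2 Related Work

Safe Bayesian optimization and the reachable optimum as its benchmark are due to Sui et al. (2015). Kirschner et al. (2019) prove convergence rates for LineBO without constraints, and safety with them. Kirschner et al. (2022) add step limits. Wu et al. (2023) and Jing et al. (2026) study local Bayesian optimization, the latter with constraints.

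The closest earlier observation is by Usmanova et al. (2024). In an experimental comparison, they note that LineBO has trouble sampling safe improving directions near the boundary, increasingly so in high dimension. We are not aware of an earlier threshold or quantitative law for this effect. They also analyze barrier methods for safe learning, with stationarity guarantees in the non-convex case. Barriers themselves are classical (Fiacco & McCormick, 1968). Our positive result adds a comparison with the global optimum of the reachable set.

Jamming of feasible direction methods on constructed examples goes back to Wolfe (1972). Improving hit-and-run is polynomial on elliptical programs (Zabinsky et al., 1993). Annealed hit-and-run, which is not greedy, is polynomial on convex programs (Kalai & Vempala, 2006).

Two of our tools have antecedents. Lemma 2 is a relative version, for weakly correlated facets, of the Gaussian perimeter bound of Nazarov (2003). Tracking a family of observables along a trajectory is in the spirit of Ben Arous et al. (2020).

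## 2 Problem Statement

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. We minimize $f$ over the safe set $\mathcal S=\{x\in\mathcal X: g_j(x)\le0,\ j=1,\dots,m\}$, starting from $x_0=0$.

**Assumption 1 (Prior).** We have $m=\lceil d^a\rceil$ for a fixed $a\ge0$. The functions $f,g_1,\dots,g_m$ are independent centered Gaussian processes, conditioned on $g_j(0)<0$ for all $j$. Their common kernel is either $\exp(-|x-y|^2/2)$ or $1+\langle x,y\rangle$.

The initial safety margins are therefore independent half-normal variables, as at a typical safe point. With the linear kernel the problem is convex.

Let $\mathcal S_0$ be the connected component of $\mathcal S$ containing $0$. We compare the *gain* after $k$ lines with the *reachable gain*:
$$\Gamma_k=f(0)-f(x_k),\qquad \Gamma^*=f(0)-\min_{\mathcal S_0}f .$$
The simple regret is $\Gamma^*-\Gamma_k$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

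## 3 Safe Optimization on Random Lines

To isolate the effect of the restriction to lines, we give SafeLineBO a perfect line solver.

**Algorithm 1 (SafeLineBO with exact sub-problems).** Fix a damping factor $\kappa\in(0,1]$. For $k=0,1,\dots$:

1. Choose a step limit $\delta_k\in(0,\infty]$, then draw $\xi_k\sim\mathcal N(0,I/d)$ independently.
2. Let $I_k$ be the connected component of $0$ in $\{t:|t|\le\delta_k,\ x_k+t\xi_k\in\mathcal S\}$.
3. Let $\alpha_k$ minimize $f(x_k+t\xi_k)$ over $t\in I_k$.
4. Set $x_{k+1}=x_k+\kappa\alpha_k\xi_k$.

The original method has $\kappa=1$ and $\delta_k=\infty$. We allow $\delta_k$ to depend on the past and even on the unknown functions.

### 3.1 A Barrier Rule

For a large constant $C_0$, put
$$\beta=(\log d)^{-C_0},\qquad r=\beta\min\{1,d/m\},\qquad \eta=r/\sqrt d .$$
Let $\psi(y)=r/y+y/r-2$ for $0<y\le r$, and $\psi(y)=0$ for $y>r$. **Algorithm 2** is Algorithm 1 with $\kappa=1$ and $\delta_k=\eta$, except that step 3 minimizes
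$$F=f+\eta\sum_{j=1}^m\psi(-g_j).$$

## 4 Convergence Analysis

Assumption 1 is in force throughout. Proofs are in the appendices.

### 4.1 Jamming

**Theorem 1.** For every $\epsilon>0$ and $\kappa\in(0,1]$ there is $c>0$ such that, for any rule choosing the step limits, Algorithm 1 satisfies w.h.p.
$$\max_{k\le\exp(d^c)}\Gamma_k\le d^{\min\{1/2,\,1-a\}+\epsilon}.$$

The intuition is a balance of forces. A step of length $t$ gains about $t$. Two independent gradients have correlation of order $d^{-1/2}$, so a constraint that opposes the objective loses about $t/\sqrt d$ of its margin on average. The boundary restores margin, but only about $t$ in total over all constraints. The summed margin of many more than $\sqrt d$ opposing constraints must therefore shrink in proportion to the gain. For the closest such constraints, this sum starts at about $d/m$.

### 4.2 Progress Before the Jam

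**Theorem 2.** Let $\epsilon\in(0,1/2)$, $\kappa=1$ and $\delta_k=d^{-\max\{1/2,\,a\}-\epsilon}$. Then w.h.p. Algorithm 1 satisfies, for all $k\ge d$,
$$\Gamma_k\ge d^{\min\{1/2,\,1-a\}-3\epsilon}.$$

In terms of the exponent, the first $d$ lines thus achieve everything that $\exp(d^c)$ lines can.

### 4.3 The Reachable Optimum

**Theorem 3.** If $C_0$ is large enough, there is a constant $C$ such that w.h.p. Algorithm 2 satisfies
$$(\log d)^{-C}d^{\min\{1/2,\,3/2-a\}}\le\Gamma_d\le\Gamma^*\le(\log d)^{C}d^{\min\{1/2,\,3/2-a\}}.$$
If evaluations carry independent sub-Gaussian noise of fixed known level, a variant has the same guarantee. It uses polynomial time and polynomially many evaluations, all of which are safe w.h.p.

The three theorems give the following orders of gain, up to arbitrarily small powers of $d$.

| Constraints | Algorithm 1, best step limit | Algorithm 2 and $\Gamma^*$ | Ratio |
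|---|---|---|---|
| $m\le\sqrt d$ | $\sqrt d$ | $\sqrt d$ | $1$ |
| $\sqrt d\le m\le d$ | $d/m$ | $\sqrt d$ | $\sqrt d/m$ |
| $m\ge d$ | $d/m$ | $d^{3/2}/m$ | $1/\sqrt d$ |

## 5 Practical Considerations

**Remedies.** Theorem 1 excludes three natural responses to stalling: drawing more lines, adapting the step limit, and stopping a fixed fraction short of the line optimum. Theorem 3 shows that the directions need not change. It suffices to give value to safety margins when choosing the point on the line.

**Scope.** The results are asymptotic and we report no experiments. Theorem 1 does not cover model-based directions, correlated constraints, or noisy line solvers, whose caution near the boundary could act like a barrier.

## 6 Conclusion

Under independent Gaussian process priors, greedy safe search on random lines can handle about $\sqrt d$ constraints. The problem itself admits about $d$ before the order of the reachable gain drops, and a barrier rule closes this gap. The threshold for random subspaces of growing dimension remains open.

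## A Gaussian Estimates

Write $h_0=-f$ and $h_j=-g_j$. We thus maximize $h_0$, and $h_j$ is the margin of constraint $j$.

For a horizon of $K$ lines, let $\ell=\log^2(dK)$. We write $A\lesssim B$ if $A\le\ell^CB$, and $A=\tilde O(B)$ if $|A|\lesssim B$. Here $C$ depends only on fixed parameters and not on $K$. We assume $K\le\exp(d^c)$. The constant $c$ is chosen last, so small that each of the finitely many powers of $\ell$ below is dominated by each fixed positive power of $d$ that occurs.

A quantity is *negligible* if it is at most $d^Ce^{-\ell}$. A sum of $K$ negligible terms is smaller than every power of $d$. We omit such terms from expectations.

### A.1 The Sample Paths

Define the operators
$$D_i\Psi=\langle\nabla h_i,\nabla\Psi\rangle/\sqrt d\quad(0\le i\le m),\qquad D_*\Psi=\Delta\Psi/d .$$
A *word* is a product of these, possibly empty. For $w\in\mathbb R^{m+1}$ let $h_w=\sum_iw_ih_i$. Norms of derivatives are operator norms.

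**Lemma 1.** W.h.p. the following hold for all $x\in\mathcal X$, all $w$ with $n\le d$ nonzero entries, and all orders $q$ and word lengths up to a fixed bound.

1. $\|\nabla^qh_w(x)\|\lesssim\sqrt d\,|w|$, and $\|\nabla^qWh_j(x)\|\lesssim\sqrt d$ for every word $W$.
2. $|\nabla h_w(x)|=\sqrt d\,|w|\,\big(1+\tilde O(|x|+\sqrt{n/d})\big)$.
3. $|Wh_j(0)|\lesssim1$ if $W$ does not contain $D_j$.
4. For the squared exponential kernel, $D_*^qh_0(x)=(-1)^qh_0(x)+\tilde O(1)$.

*Proof.* The conditioning multiplies each $h_j$, $j\ge1$, by the sign of its value at zero. The claims are invariant under sign changes, so we may ignore it.

(1) Fix the support of a unit vector $w$. The $q$-th derivatives of $h_w$ in unit directions form a Gaussian process with $O(d)$ bounded parameters, bounded variance and Lipschitz canonical metric. Dudley's bound, Gaussian concentration and a union bound over at most $(m+1)^d$ supports give the first claim. The second follows by the product rule. Indeed, $\nabla h_i/\sqrt d$ has derivatives $\tilde O(1)$, and $D_*$ is an average of second derivatives.

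(2) The vectors $\nabla h_i(0)$ are independent standard Gaussians. Uniformly over subsets of size $n$, their matrix has singular values $\sqrt d+\tilde O(\sqrt n)$. Now use (1) with $q=2$.

(3) Condition on the other processes, with the bounds in (1). The functional $\Psi\mapsto W\Psi(0)$ is linear, and is $\tilde O(1)$ on the unit ball of the reproducing kernel Hilbert space. So $Wh_j(0)$ is centered Gaussian with variance $\tilde O(1)$. There are polynomially many words.

(4) The difference is a stationary process with spectral multiplier $\pm((|z|^2/d)^q-1)$, where $z\sim\mathcal N(0,I)$. It and its unit directional derivatives have variance $O(1/d)$. Apply Dudley's bound. ∎

We also use that $h_j(0)$ and $\nabla h_j(0)$ are independent.

### A.2 Polyhedra with Weakly Correlated Facets

Let $\xi\sim\mathcal N(0,I/d)$ and $\zeta_i=\langle a_i,\xi\rangle$ for $0\le i\le m$. Suppose the variances lie in $[0.99,1.01]$ and the covariances are at most $d^{-1/3}$ in absolute value. Put
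$$C(\theta)=\{\xi:\zeta_i>-\theta_i\ \forall i\},\qquad\gamma(\theta)=\mathbb P(C(\theta)),\qquad\pi(\theta)=\prod_i\mathbb P(\zeta_i>-\theta_i).$$
For a scalar $u$, the vector $\theta+u$ is $\theta$ with $u$ added to every coordinate.

**Lemma 2.** Uniformly in $\theta$ and $0\le u\le\ell^{-4}$:

1. If $\max\{\gamma(\theta),\pi(\theta)\}\ge e^{-2\ell}$, then $\gamma(\theta)=(1+o(1))\pi(\theta)$.
2. If $\gamma(\theta)<e^{-\ell}$, then $\gamma(\theta+u)\le2e^{-\ell}$.
3. If $\gamma(\theta)\ge e^{-\ell}$, then $\sum_i\partial_i\gamma(\theta)\lesssim\gamma(\theta)$ and $\gamma(\theta+u)-\gamma(\theta-u)\lesssim u\gamma(\theta)$. If also $\theta_0\le0$, then $\partial_0\gamma(\theta)\ge\gamma(\theta)/2$.

*Proof.* Slepian's inequality says that, with variances fixed, Gaussian orthant probabilities increase with the covariances. Let $\tilde\zeta_i$ be independent with the same marginals as $\zeta_i$. Let $Z,Z_i$ be further independent $\mathcal N(0,d^{-1/3})$ variables.

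The covariances of $(\zeta_i+Z)$ dominate those of $(\tilde\zeta_i+Z_i)$. Those of $(\tilde\zeta_i+Z)$ dominate those of $(\zeta_i+Z_i)$. Truncating all $Z,Z_i$ at $d^{-1/12}$ gives, with $u_0=2d^{-1/12}$,
$$\pi(\theta-u_0)-e^{-d^{1/7}}\le\gamma(\theta)\le\pi(\theta+u_0)+e^{-d^{1/7}}.$$

Let $H(u)=-\log\pi(\theta+u)$. The normal distribution function satisfies
$$\Phi'(z)/\Phi(z)\le C(1+z_+)(-\log\Phi(z)).$$
Coordinates with threshold above $\ell^{3/4}$ contribute at most $1$ in total to $|H'|$. Hence $|H'|\le\ell(H+1)$. Wherever $H=O(\ell)$, a shift by at most $\ell^{-3}$ therefore changes $H$ by $o(1)$. Together with the two-sided bound above, this proves (1) and (2).

For (3), the function $\log\gamma$ is nondecreasing, and it is concave by Prékopa's theorem on marginals of log-concave functions. The preceding estimates give $\gamma(\theta-\ell^{-3})\ge\gamma(\theta)/2$. By concavity, the slope of $u\mapsto\log\gamma(\theta+u)$ is $O(\ell^3)$ for $u\ge-\ell^{-3}/2$. This gives both upper bounds. Finally, by concavity, part (1), and log-concavity of $\Phi$,
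$$\partial_0\log\gamma(\theta)\ge\log\frac{\gamma(\theta+e_0)}{\gamma(\theta)}\ge\log\frac{\Phi(0.99)}{\Phi(0)}-o(1)\ge\frac12 .\qquad∎$$

For a smooth bounded vector field $X$ with bounded derivative, the divergence theorem gives
$$\mathbb E[\langle X(\xi),\xi\rangle;C(\theta)]=\frac1d\,\mathbb E[\operatorname{div}X;C(\theta)]+\frac1d\sum_i\int\langle X,a_i\rangle\,d\mu_i .\tag{1}$$
Here $\mu_i$ is the Gaussian surface measure on facet $i$, divided by $|a_i|$. Its mass is $\partial_i\gamma(\theta)$.

## B The Dynamics of Algorithm 1

Fix functions satisfying Lemma 1. In this appendix $\omega$ is a fixed negative power of $d$, $r=\omega^3$, and all step limits are at most $r$. Let $P$ be the least integer with $\omega^{2-P}\ge\sqrt d$.

**Definition 1.** A safe point $x$ is *regular* if $|x|\le\omega$, $h_0(x)\ge h_0(0)-1$, and
$$|Wh_j(x)-Wh_j(0)|\le\omega^{2-n}$$
for all $j\ge1$ and all words $W$ of length $n\le P$ that do not contain $D_j$.

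At a regular point, $|Wh_j(x)|\lesssim1+\omega^{2-n}$ for such words of any bounded length. This follows from Lemma 1(3) for $n\le P$ and from Lemma 1(1) for $n>P$. In particular, the slopes $\zeta_i=\langle\nabla h_i(x),\xi\rangle$ have variances $1+o(1)$ and covariances $\tilde O(d^{-1/2})$. So Lemma 2 applies to them.

### B.1 A Single Line

Let $x$ be regular and let $\Psi$ have derivatives $\tilde O(\sqrt d)$. The polynomial $\nabla^q\Psi(x)[\xi,\dots,\xi]$ has mean $(q-1)!!\,D_*^{q/2}\Psi(x)$ for even $q$, and mean zero for odd $q$. Its gradient in $\sqrt d\,\xi$ is $\tilde O(|\xi|^{q-1})$. By Gaussian concentration, it is within $\tilde O(1)$ of its mean except with negligible probability.

Choose $p$ with $r^{2p}\sqrt d\le1$. Outside a negligible event we then have $|\xi|\le2$, $|\langle\nabla\Psi(x),\xi\rangle|\lesssim1$ and, by Taylor's formula,
$$\partial_t^2\Psi(x+t\xi)=\sum_{q=1}^pc_qt^{2q-2}D_*^q\Psi(x)+\tilde O(1)\qquad(|t|\le r),\tag{2}$$
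where $c_q=(2q-1)!!/(2q-2)!$. Call $\xi$ *typical* if this holds for $h_0$, for the functions $Wh_j$ of Definition 1, and for the coordinate functions multiplied by $\sqrt d$.

For $\Psi=Wh_j$ with $W$ of length $n$, the right side of (2) is $\tilde O(M_n)$, where
$$M_n=1+\omega^{1-n}.$$
In particular, every margin has curvature $\tilde O(1)$ along a typical line.

For the objective and the squared exponential kernel, Lemma 1(4) turns (2) into $-h_0(x)\chi(t)+\tilde O(1)$. Here $\chi$ is a fixed even polynomial with $\chi(0)=1$. Since $h_0(x)\ge h_0(0)-1$, one of two cases holds, depending only on $x$.

- **Flat case.** The curvature of $h_0$ is $\tilde O(1)$ on typical lines. This always holds for the linear kernel. Put $b(s)=0$.
- **Concave case.** We have $h_0(x)>0$, and $h_0$ is strictly concave on typical lines. Put $b(s)=h_0(x)\int_0^s\chi$.

In both cases the curvature of $h_0$ is bounded above by $\tilde O(1)$, and
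$$\partial_sh_0(x+s\xi)=\zeta_0-b(s)+\tilde O(s).$$

**Lemma 3 (Force balance).** Let $\alpha$ be the line optimum at a regular point $x$ with step limit $\delta\le r$. There are numbers $\lambda\in[0,\delta]$, $v\in[0,\delta\lambda]$ and $q_0,\dots,q_m\ge0$ such that:

1. $q_0\ge\lambda$ and $\sum_iq_i\lesssim\lambda$. For $j\ge1$, $q_j$ is negligible if $h_j(x)>\ell r$.
2. $\mathbb E|\alpha|\lesssim\lambda$ and $\mathbb E\alpha^2=(4+o(1))v$.
3. For every vector $u$,
$$\mathbb E[\alpha\langle u,\xi\rangle]=\frac1d\sum_iq_i\langle u,\nabla h_i(x)\rangle+\tilde O(v|u|/\sqrt d).$$

*Proof.* Let
$$\theta(s)=(-b(s),h_1(x)/s,\dots,h_m(x)/s),\qquad C_s=C(\theta(s)),\qquad \gamma_s=\gamma(\theta(s)).$$
The sets $C_s$ decrease in $s$. Let $s_*$ be the supremum of those $s\le\delta$ with $\gamma_s\ge e^{-\ell}$, or zero if there are none. Define
$$\lambda=\int_0^{s_*}\!\gamma_s\,ds,\qquad v=\int_0^{s_*}\!s\gamma_s\,ds,\qquad q_i=2\int_0^{s_*}\!\partial_i\gamma(\theta(s))\,ds .$$
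Part (1) follows from Lemma 2(3), and from the fact that $\partial_j\gamma$ is at most the density of $\zeta_j$ at $-\theta_j$.

Let $T^0(\xi)=\int_0^{s_*}\mathbf 1\{\xi\in C_s\}\,ds$ and $\alpha^0=T^0(\xi)-T^0(-\xi)$. At most one of the two terms is nonzero, so $\mathbb E|\alpha^0|=2\lambda$ and $\mathbb E(\alpha^0)^2=4v$. Formula (1) with a constant field gives
$$\mathbb E[\alpha^0\xi]=\frac1d\sum_iq_i\nabla h_i(x).$$
Parts (2) and (3) therefore follow once we show
$$\mathbb E|\alpha-\alpha^0|\lesssim v.\tag{3}$$

Let $T(\xi)$ be the right endpoint of the safe interval, and let $\Lambda\lesssim1$ bound the curvature errors above. Set $\tilde T=T\,\mathbf 1\{\zeta_0>0\}$ in the flat case and $\tilde T=\alpha_+$ in the concave case.

For typical $\xi$ and $s<\delta$, the event $\{\tilde T>s\}$ lies between $C(\theta(s)-2\Lambda s)$ and $C(\theta(s)+2\Lambda s)$. For the margins, this holds because $h_j(x+t\xi)$ lies between $h_j(x)+t\zeta_j\mp\Lambda t^2/2$, and the lower bound is concave and nonnegative at zero. For the objective in the concave case, $\alpha>s$ holds exactly when $T>s$ and the slope at $s$ is positive. Lemma 2(2,3) and integration in $s$ give $\mathbb E|\tilde T-T^0|\lesssim v$.

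In the concave case $\alpha=\tilde T(\xi)-\tilde T(-\xi)$, which proves (3). In the flat case this identity can fail only if $|\zeta_0|\le\Lambda\max\{T(\xi),T(-\xi)\}$. The expected error is at most
$$4\,\mathbb E[T;|\zeta_0|\le\Lambda T]\le8\int_0^\delta\mathbb P(T>s,\ |\zeta_0|\le2\Lambda s)\,ds .$$
The event in the integral lies in the difference of the same two polyhedra, up to a negligible set. So this error is also $\tilde O(v)$. ∎

Let $x'=x+\kappa\alpha\xi$, and let $\Psi=Wh_j$ be as in Definition 1. Combining Lemma 3 with (2),
$$\mathbb E[\Psi(x')-\Psi(x)]=\frac{\kappa}{\sqrt d}\sum_iq_iD_i\Psi(x)+\tilde O(M_nv).\tag{4}$$

### B.2 The Iterates Remain Regular

Uniform bounds on the sample paths cannot control gradient correlations at the scale $d^{-1/2}$. The next lemma controls them along the trajectory.

Let $\sigma$ be the first index at which $x_k$ is not regular, or $K$ if that comes earlier. For $k\le\sigma$, let $\tau_k$, $V_k$ and $Q_{j,k}$ be the sums of $\lambda$, $v$ and $q_j$ over the first $k$ lines.

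**Lemma 4.** W.h.p., for every $k\le\sigma$ with $\tau_k\le r\sqrt d$ and $V_k\le r^2$, the point $x_k$ is regular and $\max_{j\ge1}|h_j(x_k)-h_j(0)|\lesssim r$.

*Proof.* We use Freedman's inequality. For a martingale with increments bounded by $B$, the probability that it ever reaches absolute value $z$ while its predictable variance is at most $s^2$ is at most $2\exp(-z^2/(2s^2+2Bz/3))$.

Let $\Psi=Wh_j$ with $W$ of length $n$. On a typical line its increment is $\tilde O(M_n|\alpha|)$. Discard the increments on atypical lines, which w.h.p. never occur. Then the martingale part of $\Psi(x_k)$ is $\tilde O(M_nr)$, simultaneously for all $\Psi$ and all $k$ under consideration.

In (4), the terms with $i\ne j$ have $|D_i\Psi|\lesssim M_n$. Their sum over time is $\tilde O(M_n\tau_k/\sqrt d)$. Hence
$$\Psi(x_k)-\Psi(0)=\frac\kappa{\sqrt d}\sum_{l<k}q_j^{(l)}D_j\Psi(x_l)+\tilde O(M_nr).\tag{5}$$

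For the empty word, $D_jh_j=(1+o(1))\sqrt d$. Since $h_j(0)\ge0$, equation (5) gives $Q_{j,k}\lesssim h_j(x_k)+r$. Apply this at the last index $l<k$ with $h_j(x_l)\le\ell r$, if there is one. Line $l$ adds $\tilde O(r)$ to $Q_j$, and the later lines add negligible amounts. Thus $Q_{j,k}\lesssim r$.

Since $|D_j\Psi|\lesssim\sqrt d$, equation (5) now yields
$$|\Psi(x_k)-\Psi(0)|\lesssim M_nr\le2\omega\cdot\omega^{2-n}.$$
The spare factor $\omega$ absorbs the powers of $\ell$. This proves the condition on words and the bound on the margins.

Two conditions remain. By Lemma 3, the total drift of $x_k$ has norm $\tilde O(\tau_k/\sqrt d)$. Each coordinate of its martingale part is $\tilde O(r/\sqrt d)$. So $|x_k|\lesssim r$, which gives $|x_k|\le\omega$.

Finally, the upper bound on the curvature of $h_0$ shows that a damped step lowers $h_0$ by at most $\tilde O(\alpha^2)$. Freedman's inequality gives $\sum_{l<k}\alpha_l^2\lesssim r^2$. Hence $h_0(x_k)\ge h_0(0)-1$. ∎

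## C Proofs of the Main Results

### C.1 Jamming

*Proof of Theorem 1.* For $a\le1/2$ the claim follows from Lemma 1(1). Let $a>1/2$ and take $\epsilon<\min\{a-1/2,1/4\}$. We prove the bound with $2\epsilon$ in place of $\epsilon$. Set
$$\rho=d^{1/2+\epsilon-a},\qquad\omega=\rho^{1/10},\qquad r=\omega^3 .$$
We first replace each step limit by $\min\{\delta_k,r\}$, and remove this cap at the end.

**The opposing constraints.** Let
$$J=\{j\ge1:\ h_j(0)\le\rho,\ D_0h_j(0)\le-2\}.$$
Given $\nabla h_0(0)$, the indices join $J$ independently, each with probability $\Theta(\rho)$. So w.h.p. $n=|J|=\Theta(d^{1/2+\epsilon})$.

For $i\ge1$, the vector $\sum_{j\in J\setminus\{i\}}\nabla h_j(0)$ is independent of $\nabla h_i(0)$. By Lemma 1(2), its norm is at most $2\sqrt{nd}$. Thus w.h.p.
$$\Big|\sum_{j\in J\setminus\{i\}}D_ih_j(0)\Big|\lesssim\sqrt n\qquad\text{for all }i\ge1.\tag{6}$$

**A potential.** Define
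$$Z(x)=\frac1n\sum_{j\in J}\Big(h_j(x)-\frac{h_j(x)^2}{\omega}\Big).$$
Then $Z(0)\le\rho$. At a regular point, $h_j\le2\omega^2$ for $j\in J$, so $Z$ is at least half the average margin in $J$. With $w_j=1-2h_j(x)/\omega\in[1-4\omega,1]$, we have the identity
$$Z(x')-Z(x)=\frac1n\sum_Jw_j\big(h_j(x')-h_j(x)\big)-\frac1{n\omega}\sum_J\big(h_j(x')-h_j(x)\big)^2 .\tag{7}$$

Regularity and (6) give
$$\frac1n\sum_Jw_jD_0h_j(x)\le-1,\qquad\Big|\frac1n\sum_Jw_jD_ih_j(x)\Big|\lesssim\frac{\sqrt d}n+\frac1{\sqrt n}+\omega\quad(i\ge1).$$
The term $\sqrt d/n$ comes from $j=i$, and is the source of the threshold. All three terms are negative powers of $d$. By (4) and Lemma 3(1), the first sum in (7) has expectation at most $-\kappa\lambda/(2\sqrt d)+\tilde O(v)$.

By Lemma 1(2), the covariance matrix of $(\zeta_j)_{j\in J}$ is $I+o(1)$ in operator norm. So $\sum_J\zeta_j^2\ge3n/4$ except with negligible probability. Also
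$$h_j(x')-h_j(x)=\kappa\alpha(\zeta_j+\tilde O(r)).$$
The second term of (7) therefore has expectation at most $-\kappa^2v/\omega$, which absorbs the error $\tilde O(v)$. We obtain
$$\mathbb E[Z(x')-Z(x)]\le-\frac{\kappa\lambda}{2\sqrt d}-v.\tag{8}$$

After a typical step, $0\le h_j(x')\le\omega$ for $j\in J$, so $Z(x')\ge0$. Replacing $Z$ by its positive part thus changes (8) only negligibly.

**Summing the drift.** Summing (8) up to $\sigma$ gives
$$\mathbb E\big[\tau_\sigma/\sqrt d+V_\sigma\big]=O(\rho).$$
Since $r^2=\rho^{3/5}\gg\rho$, Markov's inequality shows that the hypotheses of Lemma 4 hold w.h.p. at $k=\sigma$. Then $x_\sigma$ is regular, so $\sigma=K$. The maximal inequality for nonnegative supermartingales also gives $Z(x_k)\le r^2$ for all $k\le K$, w.h.p.

A typical step increases $h_0$ by at most $\tilde O(|\alpha|)$. Hence
$$\mathbb E\max_{k\le\sigma}\Gamma_k\lesssim\mathbb E\tau_\sigma\lesssim\rho\sqrt d=d^{1-a+\epsilon}.$$
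Markov's inequality proves the claim for the capped algorithm.

**Removing the cap.** When $Z(x_k)\le r^2$, half of the constraints in $J$ have margin at most $4r^2$. By Lemma 2(1), except with negligible probability, one of these has slope at most $-1$ and another has slope at least $1$. Their curvatures are $\tilde O(1)$, so both points $x_k\pm(r/2)\xi_k$ are unsafe. W.h.p. the cap therefore never changes $I_k$, and the capped and original runs coincide. ∎

### C.2 Progress Before the Jam

*Proof of Theorem 2.* Let $\delta$ be the given step limit. Put $K=\lfloor d^{1-\epsilon}\rfloor$ and $r=\omega^3=\delta d^{(1-\epsilon)/2}$. For $k\le\sigma$ we have $\tau_k\le K\delta\le r\sqrt d$ and $V_k\le K\delta^2\le r^2$.

By Lemma 4, w.h.p. all iterates up to $K$ are regular and every margin moves by $\tilde O(r)$. We stop the process if this fails. Call a constraint *near* if its margin is at most $\ell\delta$. Only constraints in $A=\{j\ge1:h_j(0)\le\Lambda r\}$, for a suitable $\Lambda\lesssim1$, can become near.

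**Few constraints are near at once.** Fix a large integer $N\ge4$ and put $\rho=\delta d^{\epsilon/2}$. For $S\subseteq A$ with $|S|=N$, let $y_S=(h_j)_{j\in S}$. Stop also when some $|y_S|<\rho$.

Before that time, fewer than $N$ constraints are near. Moreover $b(\delta)\lesssim\delta\sqrt d\le d^{-\epsilon}$. Lemma 2(1) therefore gives $\gamma_s\ge c_N>0$ for all $s\le\delta$, and in particular $s_*=\delta$.

Let $G$ be a smooth radial function on $\mathbb R^N$, nonincreasing in the radius, with $G(y)=|y|^{3-N}$ for $|y|\ge\rho/2$. There its Laplacian is $-(N-3)|y|^{1-N}$. We claim that $G(y_S(x_k))$ is a supermartingale until the stopping time.

Write $y=y_S(x)$, so that $\rho\le|y|\lesssim r$. By (2), (3) and symmetry,
$$\mathbb E[G(y_S(x'))-G(y)]=2\int_0^\delta\mathbb E\big[\langle\nabla G(y+s\zeta_S),\zeta_S\rangle;C_s\big]\,ds+\tilde O(\delta^2|y|^{2-N}).$$
Apply (1) with $X(\xi)=\sum_{j\in S}\partial_jG(y+s\zeta_S)\nabla h_j(x)$. The set $\{|\zeta_S|>\ell\}$ has negligible mass, both in the interior and on the facets. Off this set, $|y+s\zeta_S|=(1+o(1))|y|$.

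Since $\zeta_S$ has covariance $I+o(1)$, the interior term of (1) is at most $-\frac12s\gamma_s|y|^{1-N}$.

On a facet $i\in S$, the $i$-th coordinate of $y+s\zeta_S$ vanishes, and hence so does $\partial_iG$. Every facet term therefore involves only covariances between distinct slopes. The total facet mass is $\tilde O(1)$ by Lemma 2(3), so these terms sum to $\tilde O(d^{-1/2}|y|^{2-N})$.

Altogether, the drift is at most
$$-\tfrac12c_N\delta^2|y|^{1-N}+\tilde O\big((\delta d^{-1/2}+\delta^2)|y|^{2-N}\big).$$
It is negative, because $|y|\lesssim r=\delta d^{1/2-\epsilon/2}$ and $r\le d^{-\epsilon}$. This proves the claim.

The probability that $S$ causes the stop is therefore at most $(\rho/|y_S(0)|)^{N-3}$. The initial margins are independent with density at most $1$. Averaging over them and summing over $S$ gives at most
$$m^N\rho^{N-3}\int_{|y|\le1}|y|^{3-N}dy=O\big(d^{-N\epsilon/2}\rho^{-3}\big).$$
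This tends to zero if $N$ is large enough.

**The gain.** While fewer than $N$ constraints are near, consider the event that $\zeta_0>1$, that $\zeta_j>1$ for all near $j$, and that $\zeta_j>-\ell/2$ for all other $j$. By Lemma 2(1), its probability is bounded below by a constant.

For typical $\xi$ in this event, the segment $[0,\delta]$ is safe and $h_0$ increases along it by at least $\delta-\tilde O(\delta^2\sqrt d)\ge\delta/2$. Since $\kappa=1$, the gain never decreases. Azuma's inequality gives, w.h.p.,
$$\Gamma_K=\Omega(K\delta)=\Omega\big(d^{\min\{1/2,\,1-a\}-2\epsilon}\big),$$
and the same bound holds at all later times. ∎

### C.3 The Reachable Optimum

*Proof of Theorem 3.* Here $K=d$, so powers of $\ell$ are powers of $\log d$. The hidden exponents do not depend on $C_0$.

**Upper bound.** Let $R=\ell^2d/m$. If $R\ge1$, the bound follows from Lemma 1(1).

Otherwise fix $x$ with $|x|=R$. Given $h_j(0)\in(0,R]$, the value $h_j(x)$ is Gaussian with mean at most $R$ and variance at least $R^2/2$. So $\mathbb P(h_j(x)\le-R)\ge c_1R$ for a constant $c_1>0$. The probability that this fails for every $j$ is at most $e^{-c_1\ell^2d}$.

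Take a union bound over an $R/d$-net of the sphere, which has at most $(3d)^d$ points. The margins are $\tilde O(\sqrt d)$-Lipschitz, so w.h.p. the entire sphere is unsafe. Thus $\mathcal S_0$ lies inside it, and $\Gamma^*\lesssim R\sqrt d$.

**Few constraints enter the barrier.** Let $\beta,r,\eta$ be as in Section 3.1. W.h.p. the matrix of the $d$ directions has norm at most $3$. Hence $|x_k|\le3\eta\sqrt d=3r$ for all $k\le d$.

Let $n=\lfloor\sqrt\beta\,d\rfloor$ and $A(x)=\{j\ge1:h_j(x)\le2r\}$. We claim that $|A(x)|<n$ whenever $|x|\le3r$.

W.h.p. at most $n/2$ initial margins are below $n/(4m)$. If the claim failed, at least $n/2$ margins would have changed by at least $n/(8m)$. Their changes would have Euclidean norm $\Omega(\beta^{3/4}d^{3/2}/m)$. But Lemma 1(1) bounds this norm by $\tilde O(r\sqrt d)=\tilde O(\beta d^{3/2}/m)$. For large $C_0$ this is a contradiction.

**One line.** At an iterate $x$, put $w_0=1$ and $w_j=-\eta\psi'(h_j(x))$, so that $\nabla F(x)=-\nabla h_w(x)$. For $j\in A(x)$ let $u_j=w_j+d^{-1/2}$. Then
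$$\eta/h_j\le u_j,\qquad\eta r/h_j^2\le u_j,\qquad\sum_{A(x)}u_j^2\le4|w|^2 .$$

Consider a trial step $t$ with $|t|$ within a factor $2$ of $\eta/(\ell^3|w|)$. Except with negligible probability, $|\xi|\le2$ and all $|\zeta_j|\le\ell$. Then each margin changes by at most $2\ell|t|$ along the step. This is at most $h_j/2$ for $j\in A(x)$, and it is $o(r)$ for the other $j$. So both trial segments are safe, and constraints outside $A(x)$ do not enter the barrier.

Using $\psi''(y)\le2r/y^3$ and Lemma 1(1),
$$F(x+t\xi)-F(x)\le-t\langle\nabla h_w(x),\xi\rangle+\tilde O(t^2\sqrt d\,|w|)+128\,\ell^2t^2|w|^2/\eta .$$
The last two terms are $o(\eta\ell^{-3})$ for large $C_0$. By Lemma 1(2), $|\langle\nabla h_w(x),\xi\rangle|\ge|w|/2$ with probability at least $0.6$. So with probability at least $1/2$, one sign of $t$ lowers $F$ by at least $\eta/(8\ell^3)$.

**The gain.** Since $F$ never increases, w.h.p. $F(0)-F(x_d)=\Omega(\eta d\ell^{-3})$.

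W.h.p. all initial margins exceed $1/(m\ell)$. Markov's inequality on this event gives $\sum_j\psi(h_j(0))\lesssim mr\le\beta d$. As $\psi\ge0$, for large $C_0$,
$$\Gamma_d\ge F(0)-F(x_d)-\eta\sum_j\psi(h_j(0))=\Omega(r\sqrt d\,\ell^{-3}).$$
This is the stated lower bound. The iterates lie in $\mathcal S_0$, so $\Gamma_d\le\Gamma^*$.

**Noise.** If $|x|\le3r$ and $F(x)\le F(0)$, then $\psi(h_j(x))\lesssim d$, and hence $h_j(x)\gtrsim r/d$. At such points and their trial points, $|\psi'|\lesssim d^2/r$ and $\psi''\lesssim d^3/r^2$.

Average $\tilde O(d^8/r^2)$ evaluations at each point used, so that w.h.p. all function values are known within $r/d^4$. This determines $|w|$ within a factor $2$, and $F$ within $\tilde O(\eta/d)$.

On each line, evaluate the two trial points computed from the estimate of $|w|$. Move to the better one if its estimated decrease is at least $\eta/(10\ell^3)$, and stay otherwise. By induction, w.h.p. all evaluations are safe and $F$ never increases. Each line still lowers $F$ by $\Omega(\eta\ell^{-3})$ with probability at least $1/2$, so the bound on the gain is unchanged. ∎
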